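\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathbb{V}}
\def\cov{\operatorname{cov}}
\def\one{\mathbf{1}}
\def\ind{\perp\!\!\!\perp}

\title{\textbf{When leave-one-out calibration is formal:\\ nonparametric conversion factors and sharp thresholds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrated sensitivity models bound unmeasured confounding by $\Gamma$ times the confounding revealed by leaving out a measured covariate. The multiple $\Gamma$ is usually read as the relative strength of the unmeasured confounder. Yet $\Gamma=1$ can fail even when measured and unmeasured confounders are exchangeable. Formal benchmarking repairs this for linear regression. We show when it can be repaired nonparametrically, and at what price. The ingredients are monotonicity and the use of several benchmark covariates. For explained variation, we allow an unmeasured confounder of any dimension. If the variation it explains is constant across strata, then $k$ independent continuous benchmarks can calibrate a confounder $\kappa$ times as strong if and only if $\kappa$ is below an explicit threshold, asymptotic to $\sqrt{3\pi k/8}$. The multiple required grows like $4\kappa^2$. For changes in the adjusted effect, under positive dependence and with many benchmarks, $\Gamma=4$ covers a confounder no stronger than the benchmarks, and the threshold is exactly $\kappa=4$. For the odds ratio model the threshold is $1/2$. We obtain formal bounds on the average treatment effect which can be estimated at the parametric rate.
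\end{abstract}

\section{Introduction}

In causal inference, an observational estimate is only as credible as the claim that no important confounder was missed. Sensitivity analyses report how strong a missed confounder must be to change the conclusion. Strength is hard to judge in absolute terms, so researchers compare it with the strength of covariates they did measure. \citet{mbk} built this comparison into the model. Their \emph{calibrated sensitivity models} take the form
\begin{equation}\label{eq:csm}
U\le \Gamma M,
\end{equation}
where $U$ is the impact of adding the unmeasured confounder to all the covariates, and $M$ is the impact of adding one measured covariate to the rest.

\medskip

The two sides of \eqref{eq:csm} condition on different variables. The belief that researchers defend in practice is symmetric: what was missed is no stronger, or at most $\kappa$ times stronger, than what was measured. \citet{ch} showed that setting $\Gamma=\kappa$ can understate the bias, and derived a correction for linear regression, which they called \emph{formal} benchmarking. \citet[Section 7]{mbk} showed that their effect differences model is not formal at $\Gamma=1$, and argued that the criterion does not suit their models. A basic question remains. Outside linear regression, does a symmetric belief imply \eqref{eq:csm} for \emph{any} finite $\Gamma$, and if so, for which?

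\medskip

The obstacle is interaction. A measured covariate can matter a great deal in combination with the unmeasured confounder and still look unimportant in the observed data. We show that when several measured covariates act monotonically, this cannot happen to all of them at once. The resulting inequalities involve no link function, smoothness condition, or small-effect approximation.

\medskip

We make three contributions. First, for explained variation, we prove a general conversion from $\kappa$ to $\Gamma$, and find a class in which its range of validity and leading constant are exact. It gives formal bounds on the average treatment effect (ATE) which allow for effect heterogeneity and collider bias. Second, we prove a conversion for the effect differences model of \citet{mbk}. Under monotonicity and total positivity, their model holds with $\Gamma$ slightly above four, up to an exponentially small remainder, whenever the unmeasured confounder is not among the strongest confounders. Third, we show that monotone benchmarks do not raise the thresholds of their odds ratio and outcome models. Table~\ref{tab} collects the results.

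\subsection{Structure of the paper}

Section~\ref{sec:setup} gives the setup and reviews benchmarking. Section~\ref{sec:models} defines the conversion problem. Section~\ref{sec:id} contains the main results, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:disc} discusses implications and limitations. All proofs are in the supplementary materials.

\section{Setup and background}\label{sec:setup}

\subsection{Notation}

We write $\E$, $\V$, and $\P_n$ for expectation, variance, and the sample average, and $\lVert\cdot\rVert_2$ for the $L_2(\P)$ norm. ``Increasing'' means nondecreasing in each coordinate. A real variable $V$ is \emph{stochastically increasing} in $V'$ if $\P(V>t\mid V')$ is increasing in $V'$ for every $t$. We often use Chebyshev's association inequality: two increasing functions of one real variable have nonnegative covariance. The \emph{rank} of a variable $V$ with (conditional) distribution function $F$ is $(1-\zeta)F(V-)+\zeta F(V)$, where $\zeta$ is a fresh uniform variable. The rank is (conditionally) uniform on $[0,1]$, and $V$ is an increasing function of it.

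\subsection{Data, assumptions, and the average treatment effect}

The data are $n$ independent copies of $Z=(X,A,Y)$, with covariates $X\in\mathbb R^d$, binary treatment $A$, and outcome $Y$. The unmeasured confounder $W$ may be a vector. The potential outcomes $Y^0,Y^1$ are bounded, and the ATE is $\psi_*=\E(Y^1-Y^0)$. For a subvector $V$ of $(X,W)$, let
\[
\pi_a(V)=\P(A=a\mid V),\qquad \mu_a(V)=\E(Y\mid A=a,V),\qquad \psi_V=\E\{\mu_1(V)-\mu_0(V)\}.
\]
We abbreviate $\psi=\psi_X$ and $\psi_{-j}=\psi_{X_{-j}}$, where $X_{-j}$ omits $X_j$. The following is maintained throughout.

\begin{assumption}\label{as:basic}
$Y=Y^A$, $Y^a\ind A\mid X,W$, and $0<\pi_1(X,W)<1$. For some $\varepsilon>0$, $\varepsilon\le\pi_1(X)\le1-\varepsilon$.
\end{assumption}

Then $\psi_*=\psi_{(X,W)}$, and Bayes' rule gives
\begin{equation}\label{eq:bias}
\mu_a(V)-\E(Y^a\mid V)=\frac{\cov\{\pi_a(X,W),\mu_a(X,W)\mid V\}}{\pi_a(V)}.
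\end{equation}

\subsection{Benchmarking}

Comparisons with measured covariates were popularized by \citet{imbens}, \citet{aet}, and \citet{oster}. For linear regression, \citet{ch} and \citet{fz} turn such comparisons into bounds using the algebra of partial correlations, and \citet{dmp} study how they behave when covariates are sampled at random. Nonparametric and weighting analyses based on explained variation include \citet{ccnss} and \citet{hp}. Their benchmarks compare the gain from adding $W$ to $X$ with a leave-one-out gain, so they assume an inequality like \eqref{eq:csm}. We know of no earlier nonparametric result which derives \eqref{eq:csm} from a symmetric comparison with $\kappa\ge1$.

\medskip

Monotonicity is classically used to sign confounding bias \citep{vw}. Here it bounds the size of the bias. One step of our argument extends the proof that majority maximizes total influence among monotone Boolean functions \citep[Chapter 2]{od}, and majority also supplies one of our extremal examples.

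\section{Formal calibration: models and interpretation}\label{sec:models}

\subsection{Four measures of confounding}

Let $C(V'\mid V)$ denote the impact of adding $V'$ to $V$. We consider four choices.
\begin{enumerate}
\item \emph{Effect differences:} $|\psi_{(V,V')}-\psi_V|$.
\item \emph{Odds ratio:} $\sup_{v,v',v''}|\operatorname{logit}\pi_1(v,v')-\operatorname{logit}\pi_1(v,v'')|$, over the product of the supports.
\item \emph{Outcome:} $\lVert\mu_a(V)-\E\{\mu_a(V,V')\mid A=1-a,V\}\rVert_2^2$.
\item \emph{Explained variation} in a bounded function $f(X,W)$: $\lVert\E(f\mid V,V')-\E(f\mid V)\rVert_2^2$.
\end{enumerate}
The first three underlie the models of \citet{mbk}. For $f=\pi_1(X,W)$, the fourth is the numerator of a nonparametric partial $R^2$ for treatment.

\subsection{Symmetric comparisons and conversion factors}

Call $X_1,\dots,X_k$ the \emph{benchmarks}, where $k\le d$. Define
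\[
U=C(W\mid X),\quad M_j=C(X_j\mid X_{-j}),\quad R_j=C(W\mid X_{-j}),\quad S_j=C(X_j\mid X_{-j},W),
\]
and let $M,R,S$ be the averages over $j\le k$. For explained variation, adding $X_j$ and $W$ in either order gives
\begin{equation}\label{eq:chain}
S-M=U-R.
\end{equation}

There are two symmetric ways to say that $W$ is at most $\kappa$ times as strong as the benchmarks. The \emph{side-by-side} comparison $R\le\kappa M$ adds each variable to $X_{-j}$, as in \citet{ch}. The \emph{added-last} comparison $U\le\kappa S$ adds each variable to all the others, as when one compares coefficients in the full model. If $W$ is exchangeable with the benchmarks, both hold with $\kappa=1$.

\begin{definition}\emph{Conversion factors:} Fix a class of distributions and $\kappa>0$. Let $\Gamma_R(\kappa)$ be the smallest $\Gamma$ such that $R\le\kappa M$ implies $U\le\Gamma M$ throughout the class, or $\infty$ if there is none. Define $\Gamma_S(\kappa)$ likewise from $U\le\kappa S$.
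\end{definition}

A calibrated model can be made formal by enlarging $\Gamma$ exactly when its conversion factor is finite. Our upper bounds also give $U\le\Gamma\max_jM_j$. Our lower bounds apply to that version too, because in each example $d=k$ and the $M_j$ are equal.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Measure & Restriction & $\Gamma_R(\kappa)$ & $\Gamma_S(\kappa)$ & $\Gamma_S<\infty$ iff\\
\midrule
Explained variation & none & $\infty$ & $\kappa/(1-\kappa)$ & $\kappa<1$\\
 & monotone, homoskedastic & $\kappa+2\sqrt\kappa+O(1)$ & $4\kappa^2+O(\kappa)$ & $\kappa<\kappa_k$\\
Effect differences & none & $\infty$ & $\infty$ & never\\
 & concordant & $4\kappa/3+O(1)$ & $\asymp\kappa/(4-\kappa)$ & $\kappa<4$\\
Odds ratio & none, or monotone & & $\kappa/(1-2\kappa)$ & $\kappa<1/2$\\
Outcome & none, or monotone & & $\infty$ & never\\
\bottomrule
\end{tabular}
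\caption{Conversion factors. The second and fourth rows are many-benchmark limits, made precise in Theorems~\ref{thm:sharp} and~\ref{thm:fx}. The threshold $\kappa_k\sim\sqrt{3\pi k/8}$ is exact for every $k$. Blank entries are not studied.}\label{tab}
\end{table}

\subsection{Why a shape restriction is needed}

\begin{proposition}\label{prop:none}
Over all distributions, and for every $k$, effect differences have $\Gamma_R=\Gamma_S=\infty$. Explained variation has $\Gamma_R=\infty$, while $\Gamma_S(\kappa)$ equals $\kappa/(1-\kappa)$ for $\kappa<1$ and $\infty$ otherwise.
\end{proposition}

Proposition~\ref{prop:none} shows that the usual belief $\kappa=1$ justifies no value of $\Gamma$ by itself. In the counterexamples, $W$ reverses the direction in which each covariate acts. The next section rules this out.

\section{Partial identification}\label{sec:id}

\subsection{Explained variation}

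\begin{assumption}\label{as:mono}
\emph{Monotone benchmarks for $f$:} $W\ind X$, and $f(x,w)$ is increasing in $x_1,\dots,x_k$, after reversing the signs of some benchmarks if necessary.
\end{assumption}

The dependence of $f$ on $W$ is unrestricted, as is the distribution of $X$. Independence is the counterpart of the orthogonality used by \citet{ch}. It can be arranged by writing the confounder as a function of $X$ and independent noise, and calling the noise $W$. Monotonicity and $\kappa$ then refer to that representation.

\medskip

Let $s_j$ be the rank of $X_j$ given $X_{-j}$, and put $\xi_j=\E(2s_j-1\mid X)$ and $\bar\xi=k^{-1}\sum_{j\le k}\xi_j$. Let $v(X)=\V(f\mid X)$, so that $U=\E v$. We define the \emph{imbalance} as
\begin{equation}\label{eq:delta}
\delta=\E\{v(X)|\bar\xi|\}/\E\{v(X)\},
\end{equation}
with $0/0=0$. The imbalance does not depend on the scale of the unmeasured variation. It is large only if that variation is concentrated on subjects whose benchmarks are mostly high or mostly low. We call $f$ \emph{homoskedastic} if $v$ is constant. In that case $\delta=\E|\bar\xi|$ depends only on the covariate distribution.

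\begin{theorem}\label{thm:var}\textbf{\emph{(Explained variation)}}
Suppose Assumption~\ref{as:mono} holds. Let $c=1$ if $f$ is homoskedastic and $c=2$ otherwise. Then
\begin{equation}\label{eq:main}
S-M\le2\sqrt{cMU}+2\delta U.
\end{equation}
Consequently:
\begin{enumerate}
\item if $R\le\kappa M$ and $b=1-2\delta>0$, then $U\le b^{-2}(\sqrt c+\sqrt{c+b\kappa})^2M$;
\item if $U\le\kappa S$ and $2\kappa\delta<1$, then $U\le(4c\widetilde\kappa^2+2\widetilde\kappa)M$, where $\widetilde\kappa=\kappa/(1-2\kappa\delta)$.
\end{enumerate}
\end{theorem}

The left side of \eqref{eq:main} is the average variance of the interactions between $W$ and the benchmarks. For intuition, consider the residual $f-\E(f\mid X)$. When a benchmark increases, the residual may jump up by any amount, but it can fall only as far as $\E(f\mid X)$ rises. With many benchmarks, raising one at random barely changes the covariate distribution, so the rises and falls must nearly balance. Large interactions therefore force visible changes in $\E(f\mid X)$.

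\medskip

The next result shows that both coefficients in \eqref{eq:main} are the right ones. Let $\mathcal H_k$ be the class in which $X$ is uniform on $[0,1]^k$, Assumption~\ref{as:mono} holds, and $f$ is homoskedastic. Up to transforming coordinates, this covers any $k$ independent continuous benchmarks. Let
\[
\delta_k=\E\Big|\frac1k\sum_{j\le k}(2X_j-1)\Big|\qquad\text{and}\qquad\kappa_k=\frac1{2\delta_k}.
\]
Then $\kappa_1=1$, $\kappa_2=3/2$, and $\kappa_k\sim\sqrt{3\pi k/8}$ by the central limit theorem.

\begin{theorem}\label{thm:sharp}\textbf{\emph{(Sharpness)}}
For explained variation over $\mathcal H_k$:
\begin{enumerate}
\item $\Gamma_R(\kappa)<\infty$ if and only if $k\ge2$, and $\Gamma_S(\kappa)<\infty$ if and only if $\kappa<\kappa_k$;
\item for fixed $\kappa$, as $k\to\infty$,
\begin{align*}
(1+\sqrt\kappa)^2&\le\Gamma_R(\kappa)\le(1+\sqrt{1+\kappa})^2+o(1),\\
4\kappa^2&\le\Gamma_S(\kappa)\le4\kappa^2+2\kappa+o(1)\qquad(\kappa\ge1/2).
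\end{align*}
\end{enumerate}
\end{theorem}

Thus one continuous benchmark cannot calibrate a confounder of equal strength, whereas two can. With many benchmarks, equal strength corresponds to a multiple between four and six. In additive models both conversion factors equal $\kappa$. Interactions add a lower-order term to the side-by-side factor, but they make the added-last factor quadratic.

\medskip

To bound the ATE we apply the same argument to the propensity score and the outcome regressions. The outcome side has a further difficulty: conditioning on treatment makes $W$ and $X$ dependent, so $\E(Y^a\mid X)$ and its leave-one-out variation are not identified. The next result uses only observed regressions. For a function $m(X)$, let
\[
M(m)=\frac1k\sum_{j\le k}\E\,\V\{m(X)\mid X_{-j}\},
\]
and write $M_\pi$ and $M_{\mu_a}$ when $m$ is $\pi_1(X)$ and $\mu_a(X)$. Let $\rho$ be any constant with
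\[
1+\V\{\pi_1(X,W)\mid X\}/\pi_a(X)^2\le\rho\qquad\text{for }a\in\{0,1\}.
\]
The choice $\rho=1/\varepsilon$ is always valid, because the conditional variance is at most $\pi_0(X)\pi_1(X)$.

\begin{theorem}\label{thm:ate}\textbf{\emph{(Formal bounds on the ATE)}}
Suppose each of $\pi_1(X,W)$, $\mu_0(X,W)$, and $\mu_1(X,W)$ satisfies Assumption~\ref{as:mono}, with its own choice of signs. Suppose each has $U\le\kappa S$ and imbalance at most $\delta$, where $2\rho\kappa\delta<1$. Let $G(\kappa)=8\widetilde\kappa^2+2\widetilde\kappa$, with $\widetilde\kappa=\kappa/(1-2\kappa\delta)$. Then
\begin{equation}\label{eq:ate}
|\psi_*-\psi|\le\Lambda\sqrt{M_\pi}\big(\sqrt{M_{\mu_0}}+\sqrt{M_{\mu_1}}\big),\qquad\Lambda=\frac1\varepsilon\sqrt{\frac{G(\kappa)G(\rho\kappa)}{\rho}}.
\end{equation}
If $\kappa\ge1/2$, $\varepsilon<1/2$, $\rho>1$, and $\delta\ge\delta_k$, then $\Lambda$ cannot be replaced by any number below $8\kappa^2$.
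\end{theorem}

Like the linear bound of \citet{ch}, \eqref{eq:ate} is a product of treatment and outcome strengths. For $\kappa\ge1$ it also covers the side-by-side comparison. Indeed, $M\le S$ by Jensen's inequality, so $R\le\kappa M$ and \eqref{eq:chain} give $U\le\kappa S$.

\subsection{Effect differences}

Effect differences have signs and can cancel. We therefore ask that $W$ and the benchmarks confound in a common direction, as when all are markers of disease severity.

\begin{assumption}\label{as:conc}
\emph{Concordant confounding:} $W$ is real and $\pi_1(X,W)$ is bounded away from zero and one. The functions $\pi_1,\mu_0,\mu_1$ are increasing in $(x_1,\dots,x_k,w)$. For each $j\le k$, given $(A,X_{-j})$, the variables $W$ and $X_j$ are each stochastically increasing in the other.
\end{assumption}

Replacing $Y$ by $-Y$ covers confounding in the opposite direction. In this subsection, let
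\[
f=\frac{1-2A}{\pi_A(X,W)},\qquad g=\mu_A(X,W),\qquad u=\cov(f,g\mid A,X).
\]
Appendix~\ref{app:fx} shows that $u\ge0$ and $U=\psi-\psi_*=\E u$. Now let $s_j$ be the rank of $X_j$ given $(A,X_{-j})$, with average $\bar s$. The imbalance is $\delta=\E(uD)/\E u$, where
\[
D=\max\Big\{\big|\bar s-\tfrac12\big|,\ \ \frac1k\sum_{j\le k}\one(s_j\le\tfrac14)-\tfrac14,\ \ \frac1k\sum_{j\le k}\one(s_j>\tfrac34)-\tfrac14\Big\}.
\]

\begin{theorem}\label{thm:fx}\textbf{\emph{(Effect differences)}}
Under Assumption~\ref{as:conc}, identity \eqref{eq:chain} holds, and
\begin{equation}\label{eq:fx}
S\le2M+(\tfrac12+\delta)U\qquad\text{and}\qquad S\le8M+(\tfrac14+\delta)U.
\end{equation}
Consider the class of such distributions, with any $k$ and imbalance at most $\delta_0$. As $\delta_0\downarrow0$, the limits of the conversion factors satisfy
\[
\frac{4\kappa}3\le\Gamma_R(\kappa)\le\min\Big\{2\kappa+2,\frac{4\kappa+28}3\Big\},\qquad
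\frac{4\kappa}{4-\kappa}\le\Gamma_S(\kappa)\le\frac{32\kappa}{4-\kappa}\quad(\kappa<4),
\]
and $\Gamma_S(\kappa)=\infty$ for $\kappa\ge4$.
\end{theorem}

At $\kappa=1$ the two comparisons coincide, and the first inequality gives $U\le4M/(1-2\delta)$. In contrast to Theorem~\ref{thm:sharp}, more benchmarks cannot push the threshold past four.

\subsection{Removing the imbalance parameter}

The imbalance is not identified in general, but it is small unless the confounding is confined to a rare subpopulation. Call the benchmarks \emph{positively dependent} if, with the chosen signs, each is stochastically increasing in every other given the remaining covariates. For effect differences, condition on $A$ as well. Independent benchmarks are a special case.

\begin{proposition}\label{prop:imb}
Suppose the benchmarks are positively dependent, and let $t>0$.
\begin{enumerate}
\item For explained variation, $\delta\le(\lVert v\rVert_2/\E v)/\sqrt{3k}$. Moreover, if $0\le f\le1$, then either $\delta\le t$ or $U\le\frac12e^{-3kt^2/2}$.
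\item For effect differences under Assumption~\ref{as:conc}, either $\delta\le t$ or $U\le4\lVert u\rVert_\infty e^{-2kt^2}$.
\end{enumerate}
\end{proposition}

So $\delta$ may be replaced by any chosen $t$ in Theorem~\ref{thm:var} and \eqref{eq:fx}, at the cost of an exponentially small remainder. Appendix~\ref{app:lower} shows that Theorem~\ref{thm:var} needs some such remainder. The next result puts the effect differences model on purely qualitative assumptions. A density $p$ with respect to a product measure is \emph{totally positive} if $p(v\vee v')p(v\wedge v')\ge p(v)p(v')$ for all $v,v'$.

\begin{corollary}\label{cor}
Suppose $W$ is real and $(X,W)$ has a strictly positive, totally positive density in each treatment arm. Suppose $\pi_1,\mu_0,\mu_1$ are increasing in $(x,w)$, $Y\in[0,1]$, and $\varepsilon\le\pi_1(X,W)\le1-\varepsilon$. If there are $k$ measured covariates such that replacing any one of them by $W$ would not reduce the bias, then for every $t\in(0,1/2)$,
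\[
0\le\psi-\psi_*\le\max\Big\{\frac4{1-2t}\max_{j\le d}|\psi-\psi_{-j}|,\ \frac{e^{-2kt^2}}\varepsilon\Big\}.
\]
\end{corollary}

The researcher need not know which $k$ covariates these are. If all $d+1$ confounders are ordered by the bias from omitting each alone, the condition holds whenever $W$ is outside the top $k$. Under exchangeability it holds with $k=d$.

\subsection{Odds ratio and outcome models}

\begin{proposition}\label{prop:other}
Fix any $k$. For the odds ratio measure, $\Gamma_S(\kappa)$ equals $\kappa/(1-2\kappa)$ for $\kappa<1/2$ and $\infty$ otherwise. For the outcome measure, $\Gamma_S=\infty$. These values hold over all distributions, and are unchanged if $\pi_1,\mu_0,\mu_1$ must satisfy Assumption~\ref{as:mono}.
\end{proposition}

Under both measures, a benchmark can be strong because of its effect at a rare value of $W$. Averaging over $W$ then hides nearly all of that strength.

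\section{Estimation and inference}\label{sec:est}

The bounds from Theorem~\ref{thm:fx} need no new estimator: the procedure of \citet[Section 5]{mbk} applies with the converted $\Gamma$. Here we estimate the upper bound $\mathcal U=\psi+\Lambda\sum_a(M_\pi M_{\mu_a})^{1/2}$ from Theorem~\ref{thm:ate}, with $\Lambda$ fixed by the sensitivity parameters. The construction is the standard one for variable importance \citep{will,hines}.

\medskip

Let $e_\pi=A-\pi_1(X)$ and $e_{\mu_a}=\one(A=a)\{Y-\mu_a(X)\}/\pi_a(X)$. For $m\in\{\pi_1(X),\mu_0(X),\mu_1(X)\}$, let $m_j=\E(m\mid X_{-j})$ and define
\[
\phi=\mu_1(X)-\mu_0(X)+e_{\mu_1}-e_{\mu_0},\qquad\varphi_m=\frac1k\sum_{j\le k}\{(m-m_j)^2+2(m-m_j)e_m\}.
\]
Estimate the nuisance functions on an independent sample. Obtain $\widehat{\mathcal U}$ by substituting $\P_n\widehat\phi$ for $\psi$ and the positive part of $\P_n\widehat\varphi_m$ for $M(m)$.

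\begin{theorem}\label{thm:est}
Suppose $M_\pi,M_{\mu_0},M_{\mu_1}>0$. Suppose every $\widehat m$ and $\widehat m_j$ is uniformly bounded with $L_2$ error $o_\P(n^{-1/4})$, and $\widehat\pi_1$ is bounded away from zero and one. Then
\[
\widehat{\mathcal U}-\mathcal U=(\P_n-\E)\Big\{\phi+\frac\Lambda2\sum_a\Big(\sqrt{\frac{M_{\mu_a}}{M_\pi}}\,\varphi_\pi+\sqrt{\frac{M_\pi}{M_{\mu_a}}}\,\varphi_{\mu_a}\Big)\Big\}+o_\P(n^{-1/2}).
\]
\end{theorem}

Replacing $\Lambda$ by $-\Lambda$ gives the lower bound. One-sided Wald limits for the two bounds then give a confidence interval for the ATE which reflects the uncertainty in measured confounding.

\section{Discussion: interpreting the calibrated parameter}\label{sec:disc}

Leave-one-out calibration can be formal in nonparametric models, but $\Gamma$ should be converted before it is read as a relative strength. The number of benchmarks also matters. The counterexample of \citet{mbk} has one continuous benchmark, the case in which Theorem~\ref{thm:sharp} shows that monotonicity gives no finite factor at equal strength. A researcher who can argue that the unmeasured confounder is no stronger than several covariates is in a different position. Finally, the four measures are not interchangeable: their thresholds are $0$, $1/2$, $4$, and of order $\sqrt k$.

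\medskip

Our results have limitations. Monotonicity and concordance involve $W$, so data cannot verify them. The remainder in Corollary~\ref{cor} is negligible only when there are many benchmarks; otherwise $\delta$ must be treated as a sensitivity parameter. Sharpness refers to the worst case over a class, and narrower bounds may exist for a particular observed distribution. We have also not found the exact limiting factors at $\kappa=1$. They lie in $[4,6]$ for homoskedastic explained variation and in $[4/3,4]$ for effect differences.

\newpage
\appendix
{\Large\noindent\textbf{Supplementary Materials}}

\medskip
\noindent Appendices~\ref{app:var} and~\ref{app:fx} prove the upper bounds for explained variation and effect differences. Appendix~\ref{app:imb} controls the imbalance. Appendix~\ref{app:lower} gives the extremal examples, and Appendix~\ref{app:est} proves Theorem~\ref{thm:est}.

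\section{Upper bounds for explained variation}\label{app:var}

Fix $j\le k$. Draw $X_j'$ from the law of $X_j$ given $X_{-j}$, conditionally independently of $(X_j,W)$. A prime denotes replacement of $X_j$ by $X_j'$, and $\E_<(\cdot)=\E\{\one(X_j<X_j')\,\cdot\,\}$. Since $W\ind X$, the variables $X_j$ and $X_j'$ are independent and identically distributed given $(X_{-j},W)$. Also, $\xi_j=\P(X_j'<X_j\mid X)-\P(X_j'>X_j\mid X)$. Hence, for bounded $F(X,W)$,
\begin{equation}\label{eq:pair}
\E_<\{(F'-F)^2\}=\E\,\V(F\mid X_{-j},W),\qquad\E_<(F'-F)=\E(F\xi_j).
\end{equation}

Let $m(X)$ be any bounded function, and put $r=f-m$, $J=f'-f$, and $\Delta=m'-m$. Let $h$ be an odd, continuously differentiable function such that $h(x)\ge2x^2$ for $x\ge0$ and its derivative $\dot h$ is increasing in $|x|$. Among intervals of a given length, the increment of $h$ is smallest on the one centered at zero. On $\{X_j<X_j'\}$ we have $(r'+\Delta/2)-(r-\Delta/2)=J\ge0$. Therefore, on that event,
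\begin{align}
J^2\le2h(J/2)&\le h(r'+\Delta/2)-h(r-\Delta/2)\nonumber\\
&=h(r')-h(r)+\int_0^{\Delta/2}\{\dot h(r'+t)+\dot h(r-t)\}\,dt.\label{eq:key}
\end{align}

\begin{lemma}\label{lem:m}
Under Assumption~\ref{as:mono}, for every bounded $m(X)$ and $r=f-m$,
\[
S\le M(m)+2\sqrt{2M(m)\E(r^2)}+2\E(r^2|\bar\xi|).
\]
\end{lemma}

\begin{proof}
Take $h(x)=2x|x|$. The integral in \eqref{eq:key} is at most $\Delta^2+2|\Delta|(|r|+|r'|)$. Write $N_j=\E\,\V(m\mid X_{-j})$, so that $\E(\Delta^2)=2N_j$. By \eqref{eq:pair}, symmetry, and Cauchy--Schwarz,
\[
S_j\le2\E(r|r|\xi_j)+N_j+2\E|\Delta r|\le2\E(r|r|\xi_j)+N_j+2\sqrt{2N_j\E(r^2)}.
\]
Average over $j$, using concavity of the square root, and then bound $r|r|\bar\xi$ by $r^2|\bar\xi|$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:var}}

Take $m=\E(f\mid X)$. Then $M(m)=M$ and $\E(r^2\mid X)=v$, so Lemma~\ref{lem:m} gives \eqref{eq:main} with $c=2$. This also settles the case $U=0$.

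Suppose now that $v\equiv U>0$. Put $p=\sqrt{12U}$ and
\[
h(x)=\begin{cases}px/2+2x^3/p,&|x|\le p/2,\\ 2x|x|,&|x|>p/2.\end{cases}
\]
The two pieces and their derivatives agree at $|x|=p/2$, and $px/2+2x^3/p\ge2x^2$ for $x\ge0$. So \eqref{eq:key} applies. Checking each piece shows that, for all $x$,
\begin{equation}\label{eq:h}
\dot h(x)\le p/2+6x^2/p,\qquad\dot h(x)\le p/2+4|x|,\qquad|h(x)-px/2|\le2x^2.
\end{equation}
Given $(X,X_j')$, both $r$ and $r'$ have mean zero and variance $p^2/12$. We claim that the conditional means of $\dot h(r'+t)$ and $\dot h(r-t)$ are at most $p+4t$ for $t\ge0$. For $t\le p/2$, the first bound in \eqref{eq:h} gives $p+6t^2/p\le p+4t$. For $t>p/2$, the second gives
\[
p/2+4\sqrt{t^2+p^2/12}\le p/2+4t+p^2/(6t)\le p+4t.
\]
On $\{X_j<X_j'\}$ we have $\Delta\ge0$, so the integral in \eqref{eq:key} has conditional mean at most $p\Delta+\Delta^2$. Since $\E(\xi_j\mid X_{-j})=0$ and $\E(\xi_j^2)\le1/3$, we have $\E_<(\Delta)=\E(m\xi_j)\le\sqrt{M_j/3}$. Thus
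\[
S_j\le\E\{h(r)\xi_j\}+2\sqrt{M_jU}+M_j.
\]
The last bound in \eqref{eq:h} and $\E(r\mid X)=0$ give $|\E\{h(r)\mid X\}|\le2U$. Averaging over $j$ yields \eqref{eq:main} with $c=1$.

If $R\le\kappa M$, then \eqref{eq:chain} and \eqref{eq:main} give $bU\le\kappa M+2\sqrt{cMU}$. Solving this quadratic inequality in $\sqrt U$ proves part 1. If $U\le\kappa S$, then
\[
U\le\widetilde\kappa(M+2\sqrt{cMU})\le\widetilde\kappa M+U/2+2c\widetilde\kappa^2M,
\]
which proves part 2.\qed

\subsection*{Proof of the bound \eqref{eq:ate}}

Let $U_\pi$ and $U_a$ be the values of $U$ for $\pi_1(X,W)$ and $\mu_a(X,W)$. Theorem~\ref{thm:var} gives $U_\pi\le G(\kappa)M_\pi$. Now take $f=\mu_a(X,W)$ and $m=\mu_a(X)$. By \eqref{eq:bias} and Cauchy--Schwarz,
\[
\E(r^2\mid X)=v+\{\mu_a(X)-\E(Y^a\mid X)\}^2\le\rho v.
\]
With $\bar U=\rho U_a$, Lemma~\ref{lem:m} therefore gives
\[
\bar U/(\rho\kappa)\le S\le M_{\mu_a}+2\sqrt{2M_{\mu_a}\bar U}+2\delta\bar U.
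\]
The calculation for part 2 above yields $\rho U_a\le G(\rho\kappa)M_{\mu_a}$. Finally, \eqref{eq:bias} and Cauchy--Schwarz give $|\psi-\psi_*|\le\varepsilon^{-1}\sum_a\sqrt{U_\pi U_a}$.\qed

\section{Upper bounds for effect differences}\label{app:fx}

For each value of $A$, both $f$ and $g$ are bounded and increasing in the benchmarks and $W$. For a subvector $V$ of $(X,W)$, we have $\E(f\mid A,V)=(1-2A)/\pi_A(V)$ and $\E(g\mid A,V)=\mu_A(V)$. Their product has mean $-\psi_V$. This gives the covariance form of the bias used by \citet{ccnss}:
\begin{equation}\label{eq:riesz}
\psi_V-\psi_{(V,V')}=\E\cov\{\E(f\mid A,V,V'),\E(g\mid A,V,V')\mid A,V\}.
\end{equation}
For each of $U,M_j,R_j,S_j$, the added variable is real, and the two conditional means are increasing in it by Assumption~\ref{as:conc}. So \eqref{eq:riesz} is nonnegative and the absolute values can be dropped. Identity \eqref{eq:chain} follows, as do $u\ge0$ and $U=\E u$.

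Let $T$ be the rank of $W$ given $(A,X)$. It is independent of $(A,X)$, and $W=Q(T\mid A,X)$, where the conditional quantile function $Q$ is increasing in $T$ and the benchmarks. Hence $f$ and $g$, viewed as functions of $(A,X,T)$, are increasing in $T$ and the benchmarks.

\begin{lemma}\label{lem:rank}
$S_j\le\widetilde S_j:=\E\cov(f,g\mid A,X_{-j},T)$.
\end{lemma}

\begin{proof}
Condition throughout on $(A,X_{-j})$, and write $f=f(X_j,W)$. Let $T^*$ be the rank of $W$ in this conditional law. Fix $t\in(0,1)$, let $w$ be the $t$-quantile of $W$, and put $I=\one(T^*>t)-\one(T>t)$. Almost surely, $I\ge0$ when $W>w$ and $I\le0$ when $W<w$. Hence $\{f-f(X_j,w)\}I\ge0$, and
\[
\E(fI)\ge\E\{f(X_j,w)I\}=\cov\{f(X_j,w),\P(T^*>t\mid X_j)\}\ge0.
\]
The last step holds because $W$ is stochastically increasing in $X_j$.

Let $f_1(t)=\E(f\mid T=t)$ and $f_2(t)=\E(f\mid T^*=t)$. We have shown that $\int_t^1f_1\le\int_t^1f_2$, with equality at $t=0$. So $\int f_1\chi\le\int f_2\chi$ for every bounded increasing $\chi$. The same holds for the analogous $g_1,g_2$. Now $g_1$ is increasing, and so is $f_2$, because $X_j$ is stochastically increasing in $W$. Thus $\int f_1g_1\le\int f_2g_1\le\int f_2g_2$. Since $f_2(T^*)=\E(f\mid W)$ and $g_2(T^*)=\E(g\mid W)$,
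\[
\E\cov(f,g\mid W)=\E(fg)-\int f_2g_2\le\E(fg)-\int f_1g_1=\E\cov(f,g\mid T).\qedhere
\]
\end{proof}

For $\alpha,\beta\in[0,1]$, put $K=\min(\alpha,\beta)\{1-\max(\alpha,\beta)\}$ and $\gamma=(\alpha+\beta)/2$. Define $K',\gamma'$ likewise from $\alpha',\beta'\in[0,1]$.

\begin{lemma}\label{lem:overlap}
If $\alpha\le\alpha'$ and $\beta\le\beta'$, then the length $\ell$ of $[\alpha,\alpha']\cap[\beta,\beta']$ satisfies
\[
\ell\le2(\alpha'-\alpha)(\beta'-\beta)+\gamma K+(1-\gamma')K'.
\]
\end{lemma}

\begin{proof}
Assume $\ell>0$. Let $y=\min(\alpha,\beta)$, $z=1-\max(\alpha',\beta')$, and $\sigma=y+z$. The union of the intervals has length $1-\sigma$. Their lengths lie in $[\ell,1-\sigma]$ and sum to $\ell+1-\sigma$, so their product is at least $\ell(1-\sigma)$. Also $\gamma K\ge y^2(\ell+z)$ and $(1-\gamma')K'\ge z^2(\ell+y)$. The right side minus $\ell$ is therefore at least
\[
\ell(1-\sigma)^2-yz(2\ell-\sigma).
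\]
This is nonnegative if $\sigma\ge2\ell$. Otherwise, $yz(2\ell-\sigma)\le(\sigma/4)\,\sigma(2\ell-\sigma)\le\ell^3/2$, while $\ell(1-\sigma)^2\ge\ell^3$.
\end{proof}

\subsection*{Proof of the upper bounds in Theorem~\ref{thm:fx}}

By Lemma~\ref{lem:rank}, it suffices to prove that the average $\widetilde S$ of the $\widetilde S_j$ satisfies
\begin{equation}\label{eq:goal}
\widetilde S\le2M+\E\{u(\tfrac12+D)\},\qquad\widetilde S\le8M+\E\{u(\tfrac14+D)\}.
\end{equation}
Here $M$ is given by \eqref{eq:riesz}. Every term is bilinear in $(f,g)$ and unchanged by adding constants, and $D$ does not involve $(f,g)$. Writing $f$ and $g$ as integrals of their level-set indicators, we may assume that both are increasing indicators.

Let $\alpha=\E(f\mid A,X)$ and $\beta=\E(g\mid A,X)$. Then $f=\one(T>1-\alpha)$ and $g=\one(T>1-\beta)$ almost surely, so $u=K$. Given $(A,X_{-j})$, regard all quantities as functions of $s=s_j$, with primes denoting evaluation at $s'$. Both $\alpha$ and $\beta$ are increasing in $s$. For $s<s'$, the mean of $(f'-f)(g'-g)$ over $T$ is the overlap $\ell$. Hence
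\[
\widetilde S_j=\E\iint_{s<s'}\ell\,ds\,ds',\qquad M_j=\E\iint_{s<s'}(\alpha'-\alpha)(\beta'-\beta)\,ds\,ds'.
\]
Lemma~\ref{lem:overlap} gives
\[
\widetilde S_j\le2M_j+\E[K\{\gamma(1-s_j)+(1-\gamma)s_j\}].
\]
The variables $K$ and $\gamma$ do not depend on $j$. After averaging over $j$, the factor in braces is at most $\max(\bar s,1-\bar s)\le1/2+D$. This proves the first half of \eqref{eq:goal}.

For the second half, fix $T$ as well. Then $f$ and $g$ are indicators of upper intervals in $s$. Call their endpoints $x\le y$, in increasing order. For almost all $s<s'$, we have $(f'-f)(g'-g)=\one(s<x,\ s'>y)$, which integrates to $x(1-y)$. Since $x(1-y)\le1/4$, checking the four cases gives
\[
x(1-y)\le4\min(x,\tfrac14)\min(1-y,\tfrac14)=4\iint_{s\le1/4,\ s'>3/4}(f'-f)(g'-g)\,ds\,ds'.
\]
Take expectations and apply Lemma~\ref{lem:overlap} on this smaller region:
\[
\widetilde S_j\le8M_j+\E[K\{\gamma\one(s_j\le\tfrac14)+(1-\gamma)\one(s_j>\tfrac34)\}].
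\]
After averaging over $j$, the factor in braces is at most $1/4+D$. This proves \eqref{eq:goal}, and hence \eqref{eq:fx}. The upper bounds on the conversion factors follow by substituting $S\ge U/\kappa$, or $S=M+U-R\ge U+(1-\kappa)M$, and letting $\delta_0\downarrow0$.\qed

\section{Controlling the imbalance}\label{app:imb}

\subsection*{Proof of Proposition~\ref{prop:imb}}

For effect differences, argue conditionally on $A$. Each rank $s_j$ is increasing in $X_j$ and decreasing in the other benchmarks. Let $\chi\ge0$ be bounded and monotone, and let $i\le k$. Condition on $X_{-i}$ and all randomizers except that of $s_i$, and average over the latter. Then $\chi(s_i)$ and $\prod_{j<i}\chi(s_j)$ are monotone in $X_i$ in opposite directions, and $s_i$ is conditionally uniform. Chebyshev's inequality and induction give
\[
\E\prod_{j\le k}\chi(s_j)\le\Big(\int_0^1\chi\Big)^k.
\]
Take $\chi(s)=e^{\lambda(2s-1)/k}$. Jensen's inequality and $\sinh(x)/x\le e^{x^2/6}$ give $\E e^{\lambda\bar\xi}\le e^{\lambda^2/(6k)}$ for all real $\lambda$. In particular $\E(\bar\xi^2)\le1/(3k)$, and the first claim follows by Cauchy--Schwarz. If $0\le f\le1$ and $\delta>t$, then $v\le1/4$, and Jensen's inequality with weights $v/U$ gives, for $\lambda>0$,
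\[
e^{\lambda t}\le\E(ve^{\lambda|\bar\xi|})/U\le e^{\lambda^2/(6k)}/(2U).
\]
Choosing $\lambda=3kt$ proves part 1.

The variable $D$ is a maximum of four averages. Each averages a monotone, mean-zero function of the ranks whose range has length one. Hoeffding's lemma therefore gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda D}\le4e^{\lambda^2/(8k)},\qquad\lambda>0.
\end{equation}
The same argument with weights $u/U$ and $\lambda=4kt$ proves part 2.\qed

\subsection*{Proof of Corollary~\ref{cor}}

Marginals of a totally positive density are totally positive, and under such a density each coordinate is stochastically increasing in the others \citep{kr}. So Assumption~\ref{as:conc} and positive dependence hold for any choice of benchmarks. Choose the $k$ covariates in the statement, for which $S_j\ge U$. If $\delta\le t$, then \eqref{eq:fx} gives $U\le4M/(1-2t)$. Otherwise apply Proposition~\ref{prop:imb}. Within each arm, $f$ and $g$ have ranges of length at most $1/\varepsilon$ and one, so $u\le1/(4\varepsilon)$.\qed

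\section{Extremal examples}\label{app:lower}

Throughout, $d=k$, and a specified regression is realized by setting $Y^a=\mu_a(X,W)$.

\subsection*{Proof of Proposition~\ref{prop:none}}

Let $X_1,\dots,X_k,W_1,W_2$ be independent uniform signs, $W=(W_1,W_2)$, and $\chi=W_1\prod_jX_j$.

For explained variation, \eqref{eq:chain} gives $S\le M+U$, so $\Gamma_S(\kappa)\le\kappa/(1-\kappa)$ for $\kappa<1$. The function $f=\chi+t\sum_jX_j$ has $U=1$, $M=t^2$, $R=0$, and $S=1+t^2$. Taking $t^2=(1-\kappa)/\kappa$, or $t\to0$, gives the lower bounds.

For effect differences use \eqref{eq:bias}. If $\pi_1=1/2+\chi/8$ and $\mu_a=\chi$, then $R=M=0$ and $U=1/2$. If $\pi_1=1/2+(\chi+W_2)/8$ and $\mu_a=\chi-tW_2$ with $t<1$, then $M=0$, $S=8/15$, and $U=(1-t)/2$. For $t$ near one, $0<U\le\kappa S$.\qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}

Every member of $\mathcal H_k$ with $U>0$ has imbalance $\delta_k$. Moreover, $\delta_1=1/2$, $\delta_k<1/2$ for $k\ge2$, and $\delta_k\to0$. So Theorem~\ref{thm:var} gives all upper bounds and finiteness claims.

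\emph{Thresholds.} Let $H=\operatorname{sign}(\bar\xi)$, $W\sim\text{Bernoulli}(q)$, and $f=WH$. Then $v\equiv U=q(1-q)$. When $X_j<X_j'$, we have $(H'-H)^2=2(H'-H)$ almost surely. By \eqref{eq:pair} and \eqref{eq:chain},
\[
S=2q\E(H\bar\xi)=2q\delta_k,\qquad M=2q^2\delta_k,\qquad R=(1-2\delta_k)U.
\]
Thus $U\le\kappa_kS$, and $R=0$ when $k=1$. As $q\to0$, $U/M\to\infty$.

\emph{Constants.} Let $p\ge1$, let $W$ be uniform on $[0,p]$, and put $N=\sum_jX_j$ and
\begin{equation}\label{eq:saw}
f=p\lfloor(N+W)/p\rfloor-W.
\end{equation}
Given $X$, the variable $f-N$ is uniform on $[-p,0]$. So $v\equiv U=p^2/12$ and $M=1/12$. When $X_j<X_j'$, the increment $J$ lies in $\{0,p\}$ and has conditional mean $X_j'-X_j$. Hence $S=p\,\E_<(X_j'-X_j)=p/6$, and $R=(p-1)^2/12$. Therefore
\[
U/M=p^2,\qquad R/M=(p-1)^2,\qquad U/S=p/2.
\]
Take $p=1+\sqrt\kappa$ for $\Gamma_R$ and $p=2\kappa$ for $\Gamma_S$.\qed

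\medskip

A variant of the first example shows that the imbalance cannot simply be ignored. For $\kappa>1$, take $f=W\one(\bar\xi\ge1/\kappa)$ with $W\sim\text{Bernoulli}(q)$, and put $P=\P(\bar\xi\ge1/\kappa)$. Then $U=q(1-q)P$, $qP/\kappa\le S\le qP$, and $M=qS$. So for every $k$ we have $U\le\kappa S$ while $U/M\ge(1-q)/q$.

\subsection*{Proof of the lower bound in Theorem~\ref{thm:ate}}

Take $f$ from \eqref{eq:saw} with $p=2\kappa$, and set $\pi_1=1/2+\eta f$ and $\mu_a=f$. The hypotheses hold for small $\eta>0$. We have $M_\pi=\eta^2/12$. By \eqref{eq:bias}, $M_{\mu_a}\to1/12$ and $\psi-\psi_*\sim4\eta p^2/12$ as $\eta\to0$. The multiplier needed in \eqref{eq:ate} thus tends to $2p^2=8\kappa^2$.\qed

\subsection*{Proof of the lower bounds in Theorem~\ref{thm:fx}}

Let $k=2l-1$, $\eta=1/(2l)$, $X\in\{0,1\}^k$, and $N=\sum_jX_j$. Let $\P(A=1)=1/2$, and write $\P_a,\E_a$ for conditioning on $A=a$. Under $\P_0$, let $X$ be uniform. Under $\P_1$, give $X$ mass proportional to one when $N\ge l$ and to $\eta$ otherwise. Let $W\ind X\mid A$ be binary with $\P_a(W=1)=q_a$, where $0<q_0<q_1=1/2$. Set $Y^1=0$ and $Y^0=\one(N+W>l)$. The likelihood ratio of the arms is increasing, so Assumption~\ref{as:conc} holds.

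For any $V$, we have $\psi_V=-\frac12\E_0(Y^0)-\frac12\E_1\{\E_0(Y^0\mid V)\}$. With $P=\P_1(N=l)$, this gives
\[
U=\tfrac12(q_1-q_0)P.
\]
The conditional law of $X_j$ given $X_{-j}$ differs between arms only when $N-X_j=l-1$. There its mean is $1/(1+\eta)$ under $\P_1$ and $1/2$ under $\P_0$. On that event, $Y^0=WX_j$ and $\E_0(Y^0\mid X)=q_0X_j$. The event has $\P_1$-probability $(1+\eta)(l/k)P$, and
\[
(1+\eta)\frac lk\Big(\frac1{1+\eta}-\frac12\Big)=\frac14.
\]
Hence $S=q_1P/8$ and $M=q_0P/8$. So $U=4(S-M)$, and \eqref{eq:chain} gives $R=3(S-M)$.

Choosing $q_1/q_0=1+\kappa/3$ gives $R=\kappa M$ and $U/M=4\kappa/3$. For $\kappa<4$, choosing $q_0/q_1=1-\kappa/4$ gives $U=\kappa S$ and $U/M=4\kappa/(4-\kappa)$. Letting $q_0\to0$ gives $U\le4S$ and $U/M\to\infty$.

It remains to check the imbalance. The variable $u$ is constant on $\{A=0,N=l\}$ and zero elsewhere, so $\delta=\E_0(D\mid N=l)$. Under $\P_0$ the benchmarks are independent and $\P_0(N=l)\ge1/(k+1)$. Jensen's inequality and \eqref{eq:mgf}, applied under $\P_0$, give $2k\delta^2\le\log\{4(k+1)\}$. Thus $\delta\le\delta_0$ for large $k$, whatever the value of $q_0$.\qed

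\subsection*{Proof of Proposition~\ref{prop:other}}

Let $X$ be uniform on $[0,1]^k$, $H=\operatorname{sign}(\bar\xi)$, and $W\sim\text{Bernoulli}(q)$ independently of $X$. Both examples below have monotone benchmarks.

\emph{Odds ratio.} Since $\pi_1(x)$ is an average of the values $\pi_1(x,w)$, their logits differ by at most $U$. So $S_j\le M_j+2U$, which gives the upper bound. For the lower bound, let $\operatorname{logit}\pi_1=(W+t)H$ with $t\ge0$, and $\mu_a=0$. Then $U=1$, $S=2+2t$, and $M\to2t$ as $q\to0$. Take $t=\max\{0,(1-2\kappa)/(2\kappa)\}$.

\emph{Outcome.} By Bayes' rule,
\[
C(V'\mid V)=\Big\lVert\frac{\cov\{\pi_1(V,V'),\mu_a(V,V')\mid V\}}{\pi_0(V)\pi_1(V)}\Big\rVert_2^2.
\]
Let $\pi_1=1/2+WH/4$ and $\mu_a=WH$, so that all denominators lie in $[3/16,1/4]$. The covariance in $U$ is $q(1-q)/4$, so $U\asymp q^2$ as $q\to0$. The covariance in $S_j$ is $W\V(H\mid X_{-j})/4$, so $S\asymp q$. Both $\pi_1(X)-1/2$ and $\mu_a(X)$ are uniformly $O(q)$, so $M=O(q^4)$. Hence $U/S\to0$ and $U/M\to\infty$.\qed

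\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

Condition on the training sample. For $m=\mu_a(X)$, we have $\E(\widehat e_m\mid X)=(\pi_a/\widehat\pi_a)(m-\widehat m)$. Complete the square, and use that $m-m_j$ is orthogonal to functions of $X_{-j}$. This gives
\[
\E\widehat\varphi_m-M(m)=\frac1k\sum_{j\le k}\Big[\lVert\widehat m_j-m_j\rVert_2^2-\lVert\widehat m-m\rVert_2^2+2\E\Big\{(\widehat m-\widehat m_j)\Big(\frac{\pi_a}{\widehat\pi_a}-1\Big)(m-\widehat m)\Big\}\Big].
\]
For $m=\pi_1(X)$, the same identity holds without the last term. Similarly,
\[
\E\widehat\phi-\psi=\sum_a(2a-1)\E\{(\pi_a/\widehat\pi_a-1)(\mu_a-\widehat\mu_a)\}.
\]
All these biases are $o_\P(n^{-1/2})$ by boundedness and Cauchy--Schwarz. Each $\widehat\varphi_m-\varphi_m$ tends to zero in $L_2$. A conditional variance calculation then gives $(\P_n-\E)(\widehat\varphi_m-\varphi_m)=o_\P(n^{-1/2})$, and likewise for $\widehat\phi$. The four estimators are therefore asymptotically linear, and the delta method completes the proof.\qed

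\end{document}
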